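\documentclass[11pt]{article}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{note}{Note}[section]
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newcommand{\K}{{\cal K}}
\newcommand{\B}{{\cal B}}
\newcommand{\pf}{\noindent{\bf Proof:}\ }

\begin{document}
\begin{center}
{\LARGE\bf Sharp bounds and counterexamples for the}\\[1ex]
{\LARGE\bf maximum of an ARMA(1, 1) process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~Let $M_n$ be the maximum of $n$ consecutive values of the stationary process
$X_i-rX_{i-1}=e_i+se_{i-1}$, where $0<r<1$, $r+s<0$ and $E\log(1+|e_0|)<\infty$.
Suppose first that $s\neq-1$ and that the innovations have a positive density.
We show that, for fixed $x$, $P(M_n\leq x)$ lies between constant multiples of
$E\log\{1+\lambda^n(e_0^+)^\beta\}$, where $\lambda=r^\beta$ is the leading eigenvalue of an integral operator depending on $x$.
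The approximation $P(M_n\leq x)\sim B\lambda^n$ holds if and only if $E(e_0^+)^\beta<\infty$.
Its relative error is exponentially small if and only if $e_0^+$ has a finite moment of higher order.

We also prescribe $P(M_n\leq x)$ exactly.
Take any $x<0$ and any sequence tending to zero whose second differences are positive and non-increasing, with successive ratios bounded away from zero.
For a suitable smooth density, not everywhere positive, this sequence equals $P(M_n\leq x)$ for all large $n$.
In particular, a stationary ARMA(1, 1) process need not have a persistence exponent.

\section{Introduction and summary}

Let $M_n=\max_{i=1}^nX_i$ and $u_n=P(M_n\leq x)$ for a fixed level $x$.
For an ARMA(1, 1) process with absolutely continuous innovations, Withers and Nadarajah (2013) expand $u_n$ in powers of the eigenvalues of a Fredholm kernel.
Under assumptions on that kernel, their Corollary 3.1 concludes that
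\begin{eqnarray}
u_n=B\lambda^n(1+\epsilon_n),\quad \epsilon_n\rightarrow0\mbox{ exponentially},
\label{wn}
\end{eqnarray}
where $\lambda$ is the leading eigenvalue.
We ask how far (\ref{wn}) extends, and what replaces it when it fails.

The limit of $u_n^{1/n}$, or minus its logarithm, is known as the persistence exponent.
Aurzada, Mukherjee and Zeitouni (2021) prove that it exists for moving averages and for contractive autoregressions with exponential tails.
They also show that it can fail to exist for a Gaussian AR(1) process started from an irregular, non-stationary law.
For AR(1) processes with coefficient in $(0,1)$, Hinrichs, Kolb and Wachtel (2020) show under mild conditions that the stationary exponent exists and equals the exponent from a fixed starting value.
They obtain exact exponential asymptotics under moment conditions, and show that regularly varying tails can produce non-exponential factors.
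Denisov, Hinrichs, Kolb and Wachtel (2022) treat AR(1) processes with logarithmic tails, and Mendon\c{c}a and Smii (2026) treat stable innovations.
Feldheim, Feldheim and Mukherjee (2021) give a stationary Gaussian process with no exponent; its spectral density oscillates at the origin.
We know of no earlier stationary ARMA process without an exponent, and of no earlier necessary and sufficient condition for (\ref{wn}) in the setting below.

Throughout, $e$ and $\{e_i\}$ are independent, with common cumulative distribution function (cdf) $F$ and probability density function (pdf) $f$, and $E\log(1+|e|)<\infty$.
The process $\{X_i\}$ is the stationary solution of
\begin{eqnarray*}
X_i-rX_{i-1}=e_i+se_{i-1},\quad 0<r<1.
\end{eqnarray*}
Except in Corollary 5.2 we assume that $r+s<0$.
Set $\theta=-s$ and $b=\theta-r>0$.
Then
\begin{eqnarray}
X_i=Y_i-\theta Y_{i-1}=e_i-bY_{i-1},\quad\mbox{where }Y_i=\sum_{j\geq0}r^je_{i-j}=rY_{i-1}+e_i.
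\label{XY}
\end{eqnarray}
A large positive innovation gives one high value of $X$ followed by a long run of low values.
Inside the window $1\leq i\leq n$ it destroys the event $\{M_n\leq x\}$, but before the window it can produce that event.
So, the stationary process can stay below $x$ in a way that the eigenvalues do not detect.

Our bounds use the condition
\begin{center}
(A)\quad $s\neq-1$ and $f>0$ almost everywhere.
\end{center}
In Section 2, we assume (A), construct the leading eigenvalue $\lambda=\lambda(x)$, and bound $P(M_n\leq x\mid Y_0=y)$ uniformly in $n$ and $y$.
Define $\beta=\beta(x)>0$ by $r^\beta=\lambda$.
In Section 3, we show that under (A), with no regularity assumed of the tails,
\begin{eqnarray*}
u_n\asymp E\log\{1+\lambda^n(e^+)^\beta\}.
\end{eqnarray*}
We also show that (\ref{wn}) holds with this $\lambda$ if and only if $E(e^+)^p<\infty$ for some $p>\beta$.
If the right tail of $F$ is regularly varying with index $-\alpha<0$, there is a critical level $x_c$.
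Above it (\ref{wn}) holds, while below it $u_n^{1/n}\rightarrow r^\alpha>\lambda$, whatever the level.
In Section 4, we determine up to constant factors all the sequences $\{u_n\}$ that occur under (A).
In Section 5, we drop (A) and construct processes for which $u_n$ {\it equals} a prescribed sequence for all large $n$, subject to a ratio condition on its second differences.
It follows that, for $0<r<1$, the exponent exists for every $F$ and $x$ if and only if $r+s\geq0$.

Two ideas are borrowed.
The use of positive quasi-compact operators on weighted spaces follows Aurzada et al.\ (2021) and Section 4 of Hinrichs et al.\ (2020).
That a heavy-tailed initial law can change the exponent was observed by Aurzada et al.\ (2021).
Here the initial law cannot be chosen freely, since stationarity determines it.

We write $t^+=\max(t,0)$, $V(y)=\max(1,y)$, $\overline F=1-F$, and $I_A$ for the indicator of $A$.
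Positive constants $c$, $C$ may change from line to line.
They may depend on $r$, $s$, $x$ and $F$, but not on $n$ or $y$.
By $a_n\asymp a_n'$ we mean $ca_n'\leq a_n\leq Ca_n'$.

\section{Bounds for a fixed starting value}

Set $\phi(y)=x+\theta y$ and
\begin{eqnarray*}
\K g(y)=\int_{-\infty}^{\phi(y)}f(z-ry)g(z)dz=E[g(ry+e);\ e\leq x+by].
\end{eqnarray*}
By (\ref{XY}) and the Markov property,
\begin{eqnarray*}
q_n(y)=P(M_n\leq x\mid Y_0=y)=\K^n1(y),\quad u_n=Eq_n(Y_0).
\end{eqnarray*}
Raising $Y_0$ by $t$ lowers $X_i$ by $br^{i-1}t$ for $i\geq1$.
So, $q_n(y)$ is non-decreasing in $y$.

For $p>0$, let $\B_p$ be the space of complex measurable functions with $\|g\|_p=\mbox{ess\,sup}\,|g|/V^p<\infty$.
It is the dual of $L_1(V^pdy)$.
Since $\K V^p\leq V(\phi)^p\leq CV^p$, the operator $\K$ is bounded on $\B_p$, and is the adjoint of an operator $\nu\mapsto\nu\K$ on $L_1(V^pdy)$.
Translation is continuous in $L_1$, so the functions $\K g$ with $\|g\|_p\leq1$ are equicontinuous on bounded intervals.
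In particular, eigenfunctions with non-zero eigenvalues are continuous.

Under (A), the set $S=\{y:\phi(y)>y\}$ is an open half-line whose endpoint is the fixed point of $\phi$.
Set $\omega(\eta)=\sup_t\{F(t+\eta)-F(t)\}$, which tends to $0$ as $\eta\downarrow0$.

\begin{theorem}
Assume (A).
There are $\lambda=r^\beta\in(0,1)$ and a continuous $h\geq0$, positive on $(\inf S,\infty)$, with $\K h=\lambda h$ and the following property.
For every $p>\beta$, $\lambda$ is an algebraically simple eigenvalue of $\K$ on $\B_p$, the rest of the spectrum lies in a disc of smaller radius, and
\begin{eqnarray}
\|q_n-\lambda^nh\|_p=O(\rho^n)\quad\mbox{for some }\rho=\rho(p)\in(0,\lambda).
\label{gap}
\end{eqnarray}
The left eigenfunction $\nu\geq0$ is positive almost everywhere on $S$.
\end{theorem}

\pf
By bounded convergence,
\begin{eqnarray}
\lim_{y\rightarrow-\infty}\frac{\K V^p(y)}{V^p(y)}=0,\quad
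\lim_{y\rightarrow\infty}\frac{\K V^p(y)}{V^p(y)}=r^p.
\label{drift}
\end{eqnarray}
No moment of $e$ is needed, because $ry+e\leq\phi(y)$ on the range of integration.
The operator $I_{[-L,L]}\K$ is compact by the Arzel\`a--Ascoli theorem, and the norm of $\K-I_{[-L,L]}\K$ tends to $r^p$ as $L\rightarrow\infty$.
So, the spectrum in $|z|>r^p$ consists of isolated poles of the resolvent, of finite multiplicity.

Take a short closed interval $J\subset S$ with $\phi(\min J)\geq\max J$.
Then $\K I_J\geq cI_J$, so the spectral radius $\Lambda_p$ on $\B_p$ is at least $c$ for every $p$.
Fix any $p$ with $r^p<\Lambda_p$, and write $\Lambda=\Lambda_p$.
The spectral radius of a positive operator on a Banach lattice lies in its spectrum (Schaefer, 1974, Chapter V).
So, $\Lambda$ is a pole, of order $m$ say, and $Q=\lim_{z\downarrow\Lambda}(z-\Lambda)^m(z-\K)^{-1}$ is positive and non-zero.
The same is true on $L_1(V^pdy)$.
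This gives a non-zero $h\geq0$ in the range of $Q$ and a non-zero $\nu\geq0$ in $L_1(V^pdy)$ with $\K h=\Lambda h$ and $\nu\K=\Lambda\nu$.

We next show that neither $\nu$, nor any eigenfunction $g$ with eigenvalue of modulus $\Lambda$, can vanish throughout $S$.
Choose $\eta>0$ with $\omega(\eta)<\Lambda$, and recall that $\phi(y)\leq y$ off $S$.
Suppose that $g=0$ on $S$, and set $g^*(t)=\sup_{y\leq t}|g(y)|$.
Then $\Lambda g^*(t)\leq F(x+bt)g^*(t)$, so $g^*(t)=0$ for very negative $t$.
If $g^*(t)=0$, then $\Lambda g^*(t+\eta)\leq\omega(\eta)g^*(t+\eta)$, so $g^*(t+\eta)=0$.
Hence $g=0$.
Suppose instead that $\nu=0$ on $S$.
Then
\begin{eqnarray*}
\Lambda\int_t^\infty\nu V^p=\int\nu\,\K(V^pI_{(t,\infty)})\leq\int_t^\infty\nu\,\K V^p,
\end{eqnarray*}
so $\nu=0$ on $(t,\infty)$ for large $t$, by (\ref{drift}).
If $\nu=0$ on $(t,\infty)$, then $\Lambda\int_{t-\eta}^t\nu\leq\omega(\eta)\int_{t-\eta}^t\nu$, so $\nu=0$ on $(t-\eta,\infty)$.
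Hence $\nu=0$.

Let $y_-=\inf\{h>0\}$.
Since $f>0$, the equation $\K h=\Lambda h$ shows that $h(y)>0$ exactly when $\phi(y)>y_-$.
So, $\{h>0\}=(y_-,\infty)$, where $y_-$ is $-\infty$ or the fixed point of $\phi$.
This set meets $S$, so it contains $S$.
In the same way, if $y_+$ is the essential supremum of the set $\{\nu>0\}$, that set equals $(-\infty,\phi(y_+))$ up to a null set.
So, $y_+$ is $\infty$ or the fixed point, and $\nu>0$ almost everywhere on $S$.
In particular, $\int\nu h>0$.
If $m\geq2$, then $h$ lies in the range of $\K-\Lambda$, which forces $\int\nu h=0$.
So, $m=1$.

Now let $\K g=zg$ with $|z|=\Lambda$ and $g\neq0$.
The continuous function $\K|g|-\Lambda|g|$ is non-negative and has zero integral against $\nu$, so it vanishes on $S$.
Thus $|\K g(y)|=\K|g|(y)$ for $y\in S$, and $g$ has constant argument on $(-\infty,\phi(y))$.
These half-lines are nested and cover $S$.
After multiplying by a constant, we may assume that $g\geq0$ on their union.
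Since $g(y)>0$ for some $y\in S$, we get $z=\Lambda$ and $\int_S\nu g>0$.
So, $\Lambda$ is the only eigenvalue of its modulus.
Its eigenspace is one-dimensional, because $g\mapsto\int_S\nu g$ is injective on it.

Scale $h$ so that $\int\nu h=\int\nu$.
Then (\ref{gap}) holds with $\lambda=\Lambda$.
So, $\lambda=\lim q_n(y)^{1/n}$ for $y\in S$, and $h=\lim\lambda^{-n}q_n$; neither depends on the $p$ chosen.
It also follows that $\Lambda_p\geq\lambda$ for all $p$, so every $p$ with $r^p<\lambda$ is admissible.
Finally, $\lambda\int\nu=\int\nu\,\K1<\int\nu$, so $\lambda<1$.
$\Box$

\begin{theorem}
Under (A), $\lambda(x)$ is continuous and strictly increasing, with limits $0$ and $1$ at $-\infty$ and $\infty$.
\end{theorem}

\pf
Since $q_n$ is non-decreasing in $x$, so is $\lambda$.
Hence one space $\B_p$ serves for all $x$ in a bounded interval.
There $\|\K_x-\K_{x'}\|\leq C\omega(|x-x'|)$.
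An isolated simple dominant eigenvalue depends continuously on the operator, so $\lambda$ is continuous.
For $x<x'$, the positivity statements in Theorem 2.1 give
\begin{eqnarray*}
\{\lambda(x')-\lambda(x)\}\int\nu_xh_{x'}=\int\nu_x\,(\K_{x'}-\K_x)h_{x'}>0.
\end{eqnarray*}
If $J=[-L,L]$ and $x\geq(1+\theta)L$, then $\K I_J\geq P(|e|\leq(1-r)L)I_J$.
So, $\lambda(x)\rightarrow1$ as $x\rightarrow\infty$.

Lastly, fix $p>0$ and use $\lambda(x)\leq\sup\K_xV^p/V^p$.
By (\ref{drift}) at level $0$, there is an $L$ such that this ratio is at most $2r^p$ for $y\geq L$ and all $x\leq0$.
For $y\leq L$ it is at most $V(\theta L)^pF(x+bL)$, which tends to $0$ as $x\rightarrow-\infty$.
Since $p$ is arbitrary, $\lambda(x)\rightarrow0$.
$\Box$\\

Theorem 2.1 excludes the critical weight $p=\beta$, which is the one we need.
The next result supplies it, and does not use (A).

\begin{theorem}
Let $p>0$, and let $\overline e\geq0$ be a random variable with $E\log(1+\overline e)<\infty$.
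There are $L\geq1$ and a non-decreasing $W$ with $1\leq W\leq V^p\leq CW$ such that
\begin{eqnarray*}
\K W(y)\leq r^pW(y),\quad y>L,
\end{eqnarray*}
simultaneously for all $F$ under which $e$ is stochastically smaller than $\overline e$.
\end{theorem}

\pf
For $y\geq1$ set $\chi(y)=E\min(1,\overline e/y)$ and $H(y)=\int_y^\infty\chi(t)dt/t$.
The logarithmic moment makes $H$ finite, so $H(y)\downarrow0$.
For a constant $A$ to be chosen, set $w=(1-AH)^+$.
Let $W(y)=\max\{1,y^pw(y)\}$ for $y\geq1$, and $W(y)=1$ otherwise.

Fix $r'\in(r,1)$, and let $y$ be so large that $(ry)^p\geq2$ and $w(ry)\geq1/2$.
If $e\leq(r'-r)y$, then
\begin{eqnarray*}
W(ry+e)\leq(ry+e^+)^pw(r'y)\leq(ry)^p\{w(r'y)+C_1\min(1,e^+/y)\}.
\end{eqnarray*}
If $(r'-r)y<e\leq x+by$, then
\begin{eqnarray*}
W(ry+e)\leq V(\phi(y))^p\leq C_1(ry)^p\min(1,e^+/y).
\end{eqnarray*}
Here $C_1$ depends on neither $A$ nor $F$.
So, $\K W(y)\leq(ry)^p\{w(r'y)+C_1\chi(y)\}$.
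Since $\chi$ is non-increasing, $w(y)-w(r'y)\geq A\chi(y)\log(1/r')$.
Take $A=C_1/\log(1/r')$.
$\Box$

\begin{theorem}
Assume (A), and set $\psi(t)=\min\{1,(t^+)^\beta\}$.
There are $y_1\geq1$ and $\gamma>\beta$ such that, for all $n\geq0$,
\begin{eqnarray}
&&q_n(y)\leq C\psi(r^nV(y)),\quad h(y)\leq CV(y)^\beta\quad\mbox{for all }y,
\label{up}\\
&&q_n(y)\geq c\,\psi(r^ny),\quad h(y)\geq cy^\beta\quad\mbox{for }y\geq y_1,
\label{low}\\
&&|q_n(y)-\lambda^nh(y)|\leq C\{r^nV(y)\}^\gamma\quad\mbox{for all }y.
\label{err}
\end{eqnarray}
\end{theorem}

\pf
Suppose that $g_n=\K^ng_0$, that $|g_0|\leq CV^p$, and that $r^{-pn}g_n$ is bounded on each half-line $(-\infty,L]$, uniformly in $n$.
Take $L$ and $W$ from Theorem 2.3 with $\overline e=e^+$.
Choose $C$ so that $|g_n|\leq Cr^{pn}W$ holds everywhere for $n=0$, and on $(-\infty,L]$ for all $n$.
By Theorem 2.3 and induction, it holds everywhere for all $n$.

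By (\ref{gap}) on $\B_{\beta+1}$, this argument applies to $g_n=q_n$ with $p=\beta$.
Since $q_n\leq1$ and $h=\lim\lambda^{-n}q_n$, we get (\ref{up}).
It then applies to $g_n=q_n-\lambda^nh$ with $p=\gamma$, where $r^\gamma=\rho(\beta+1)$.
This gives (\ref{err}).

For (\ref{low}), set $Z=\sum_{j\geq0}r^j|e_{-j}|$, which is finite almost surely.
Choose $\eta\in(0,1)$ with $\theta(1-\eta)-r(1+\eta)\geq b/2$.
Then choose $y_1\geq1$ with
\begin{eqnarray*}
P(Z\leq\eta y_1)\geq1/2,\quad by_1/2\geq|x|,\quad h((1-\eta)y_1)>0.
\end{eqnarray*}
Start from $Y_0=y\geq y_1$, and let $k$ be the largest integer with $r^ky\geq y_1$.
With probability at least $1/2$, $\sum_{i=1}^kr^{k-i}|e_i|\leq\eta r^ky$.
On this event $|Y_i-r^iy|\leq\eta r^iy$ for $0\leq i\leq k$.
Hence $X_i\leq-br^{i-1}y/2\leq x$ for $1\leq i\leq k$, and $Y_k\geq(1-\eta)y_1$.
So, $q_n(y)\geq1/2$ for $n\leq k$.
For $n>k$, monotonicity and (\ref{gap}) give
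\begin{eqnarray*}
q_n(y)\geq q_{n-k}((1-\eta)y_1)/2\geq c\lambda^{n-k}\geq c\lambda^n(ry/y_1)^\beta.
\end{eqnarray*}
Letting $n\rightarrow\infty$ gives the bound on $h$.
$\Box$

\section{The case of a stationary start}

We now average over $Y_0$.
The following two estimates are elementary, and are uniform in $t\geq0$ and in integers $m,n\geq0$:
\begin{eqnarray}
\sum_{j\geq0}\min(1,\lambda^jt)\asymp\log(1+t),\quad
\sum_{k=0}^m\min(1,\lambda^{n-k})\asymp\log(1+\lambda^{n-m}).
\label{elem}
\end{eqnarray}

\begin{theorem}
Under (A), for every $x$,
\begin{eqnarray}
u_n\asymp E\log\{1+\lambda^n(e^+)^\beta\}\asymp\sum_{k\geq0}\overline F(r^{-k})\min(1,\lambda^{n-k}).
\label{main}
\end{eqnarray}
\end{theorem}

\pf
Since $P(Y_0\geq y_1)>0$ and $\psi$ is non-decreasing, (\ref{up}) and (\ref{low}) give
\begin{eqnarray}
u_n\asymp E\psi(r^nV(Y_0))\asymp\lambda^n+E\psi(r^nY_0).
\label{uY}
\end{eqnarray}
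Set $v_n=\sum_{j\geq0}E\psi(r^{n+j}e)$.
By (\ref{elem}), $v_n$ is comparable to the middle term of (\ref{main}).
Also $\overline F(1)\lambda^n\leq v_n\leq v_0<\infty$.
We show that $u_n\asymp v_n$.

For the upper bound, set $\xi_j=\min(1,r^{n+j}e_{-j}^+)$.
Then $\psi(r^nY_0)\leq(\sum\xi_j)^\beta$ and $\sum E\xi_j^\beta=v_n$.
If $\beta\leq1$, subadditivity gives $E\psi(r^nY_0)\leq v_n$.
If $\beta>1$, the inequality of Rosenthal (1970) for independent non-negative variables states that
\begin{eqnarray*}
E\Big(\sum\xi_j\Big)^\beta\leq C\sum E\xi_j^\beta+C\Big(\sum E\xi_j\Big)^\beta.
\end{eqnarray*}
For $t\geq0$,
\begin{eqnarray*}
\sum_{j\geq0}\min(1,r^jt)\leq\#\{j\geq0:r^jt>1\}+\min(1,t)/(1-r).
\end{eqnarray*}
Putting $t=r^ne^+$ and using Jensen's inequality gives $\sum E\xi_j\leq v_n+v_n^{1/\beta}/(1-r)\leq Cv_n^{1/\beta}$.
So, $u_n\leq Cv_n$ in both cases.

For the lower bound, choose $a>0$ with $P(Z\leq a)\geq1/2$.
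The events
\begin{eqnarray*}
\Big\{r^je_{-j}>2a,\ \sum_{i\geq0,\ i\neq j}r^i|e_{-i}|\leq a\Big\},\quad j\geq0,
\end{eqnarray*}
are disjoint, and $Y_0\geq r^je_{-j}/2$ on the $j$th of them.
So,
\begin{eqnarray*}
2^{\beta+1}E\psi(r^nY_0)\geq\sum_{j\geq0}E[\psi(r^{n+j}e);\ r^je>2a]\geq v_n-\frac{(2a)^\beta\lambda^n}{1-\lambda}.
\end{eqnarray*}
By (\ref{uY}), $v_n\leq Cu_n$.

For the last form in (\ref{main}), apply the second estimate in (\ref{elem}) on each event $\{r^{-m}<e\leq r^{-m-1}\}$, $m\geq0$.
The event $\{e\leq1\}$ contributes at most $\lambda^n$, which is comparable to the term $k=0$.
$\Box$

\begin{theorem}
Assume (A).
Then $\lambda^{-n}u_n\rightarrow B=Eh(Y_0)\in(0,\infty]$, and $B<\infty$ if and only if $E(e^+)^\beta<\infty$.
In that case write $u_n=B\lambda^n(1+\epsilon_n)$.
Then $\epsilon_n\rightarrow0$ exponentially if and only if $E(e^+)^p<\infty$ for some $p>\beta$.
\end{theorem}

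\pf
For $p>0$, $EV(Y_0)^p<\infty$ if and only if $E(e^+)^p<\infty$.
Indeed, $Y_0^+\leq\sum r^je_{-j}^+$, while $Y_0$ is the sum of $e_0$ and an independent variable.
Now $\lambda^{-n}q_n\rightarrow h$ pointwise.
So, the statements about $B$ follow from (\ref{up}) and (\ref{low}), by dominated convergence when $E(e^+)^\beta<\infty$ and by Fatou's lemma otherwise.

Suppose that $E(e^+)^p<\infty$, where we may take $\beta<p\leq\gamma$.
By (\ref{up}) and (\ref{err}),
\begin{eqnarray*}
|q_n-\lambda^nh|\leq C\min\{(r^nV)^\beta,(r^nV)^\gamma\}\leq C(r^nV)^p.
\end{eqnarray*}
So, $\epsilon_n=O(r^{(p-\beta)n})$.

Conversely, suppose that $B<\infty$ and $\sum w_0^n|\epsilon_n|<\infty$ for some $w_0>1$.
Set $D_n=h-\lambda^{-n}q_n$, so that $ED_n(Y_0)=-B\epsilon_n$.
The sign of $D_n$ is not known, so we must rule out cancellation.
Let $k=k(y)$ be the integer with $r^{-k}\leq V(y)<r^{-k-1}$.
For $n<k$, $h-D_n\leq\lambda^{-n}\leq V^\beta\lambda^{k-n}$.
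For $n\geq k$, (\ref{err}) gives $|D_n|\leq CV^\beta r^{(\gamma-\beta)(n-k)}$.
So, with $\kappa=\max(\lambda,r^{\gamma-\beta})<1$,
\begin{eqnarray*}
D_n\geq hI_{\{n<k\}}-CV^\beta\kappa^{|n-k|}.
\end{eqnarray*}
Let $1<w\leq\min(w_0,\kappa^{-1/2})$, $N\geq1$ and $m=\min(k,N)$.
Since $|n-k|\geq|n-m|$ for $n<N$,
\begin{eqnarray*}
\sum_{n=0}^{N-1}w^nD_n\geq h\,\frac{w^m-1}{w-1}-CV^\beta w^m\geq h\,\frac{w^m-1}{w-1}-C_2(hw^m+1).
\end{eqnarray*}
The last step uses (\ref{low}) for $y\geq y_1$, and the boundedness of $V$ and $k$ for $y<y_1$.
The constant $C_2$ depends on neither $w$ nor $N$.
Take $w$ so close to $1$ that $1/(w-1)\geq C_2+1$.
Taking expectations at $y=Y_0$ gives
\begin{eqnarray*}
E[hw^m]\leq B\sum_{n\geq0}w^n|\epsilon_n|+B/(w-1)+C_2.
\end{eqnarray*}
Letting $N\rightarrow\infty$ gives $E[hw^k]<\infty$.
By (\ref{low}), $EV(Y_0)^p<\infty$ for the $p>\beta$ defined by $r^{\beta-p}=w$.
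$\Box$\\

Let $\alpha=\sup\{p\geq0:E(e^+)^p<\infty\}$, and read $r^\infty$ as $0$.
If (A) holds and $0<\alpha<\infty$, then by Theorem 2.2 there is a unique level $x_c$ with $\lambda(x_c)=r^\alpha$.

\begin{corollary}
Under (A), $\limsup u_n^{1/n}=\max\{\lambda(x),r^\alpha\}$.
Suppose also that $0<\alpha<\infty$.
Then (\ref{wn}) holds with $\lambda=\lambda(x)$ if and only if $x>x_c$.
For $x\geq x_c$, $u_n^{1/n}\rightarrow\lambda(x)$.
For $x<x_c$, $u_n^{1/n}$ converges if and only if $\log\overline F(t)/\log t$ converges as $t\rightarrow\infty$.
\end{corollary}

\pf
Set $t_k=\overline F(r^{-k})$ and $\tau=r^\alpha$.
For $p>0$, $E(e^+)^p<\infty$ if and only if $\sum t_kr^{-pk}<\infty$, so $\limsup t_k^{1/k}=\tau$.
By (\ref{main}), $u_n\geq c\max(\lambda^n,t_n)$.
Also $u_n\leq C(n+1)\max(\lambda,\tau')^n$ whenever $\tau<\tau'<1$.
With $u_n\leq1$, these bounds give the upper limit, and the limit for $x\geq x_c$.
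The statement about (\ref{wn}) is Theorem 3.2, since $x>x_c$ means $\beta<\alpha$.

Let $x<x_c$, so that $\lambda<\tau<1$.
By monotonicity of $\overline F$, the stated condition is equivalent to $t_k^{1/k}\rightarrow\tau$.
This implies $u_n^{1/n}\rightarrow\tau$.
Conversely, suppose that $u_n^{1/n}\rightarrow\tau$, and fix $\eta\in(0,1)$.
In (\ref{main}), the terms with $k<(1-\eta)n$ sum to at most $(\tau^{1-\eta}\lambda^\eta)^{n+o(n)}$.
Those with $k>2n$ sum to at most $\tau^{2n+o(n)}$.
Both sums are $o(u_n)$, so $(2n+1)t_{\lceil(1-\eta)n\rceil}\geq\tau^{n+o(n)}$.
Hence $\liminf t_k^{1/k}\geq\tau^{1/(1-\eta)}$.
Let $\eta\downarrow0$.
$\Box$

\begin{theorem}
Assume (A), and let $\overline F(t)=t^{-\alpha}\ell(t)$ with $0<\alpha<\infty$ and $\ell$ slowly varying.
For $x<x_c$,
\begin{eqnarray*}
u_n\sim\frac{E\,\Xi^{-\alpha}}{1-r^\alpha}\,\overline F(r^{-n}),\quad\mbox{where }\ \Xi=b^{-1}\sup_{j\geq1}r^j(X_{-j}-x).
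\end{eqnarray*}
Here $\Xi>0$ almost surely and $0<E\,\Xi^{-\alpha}<\infty$.
For $x=x_c$, $u_n\asymp r^{\alpha n}\sum_{k=0}^n\ell(r^{-k})$.
\end{theorem}

\pf
The case $x=x_c$ follows from (\ref{main}), because $\sum_{k>n}\overline F(r^{-k})=O(\overline F(r^{-n}))$.

Let $x<x_c$, so that $\beta>\alpha$, and set $\overline G(t)=P(Y_0>t)$.
Theorem 1 of Grey (1994), for a constant multiplier $r\in(0,1)$, states that regular variation of $\overline F$ and a finite logarithmic moment imply $\overline G(t)\sim\overline F(t)/(1-r^\alpha)$.

Replacing $Y_0$ by $y$ changes $X_i$ to $X_i-br^{i-1}(y-Y_0)$.
So, $q_n(r^{-n}t)=P(\Xi_n\leq t)$, where
\begin{eqnarray*}
\Xi_n=r^nY_0+b^{-1}\max_{1\leq i\leq n}r^{n+1-i}(X_i-x).
\end{eqnarray*}
By stationarity, $\Xi_n\rightarrow\Xi$ in distribution.
Also $0\leq\Xi<\infty$, since $r^j|Y_{-j}|\leq\sum_{i\geq j}r^i|e_{-i}|\rightarrow0$.
For $\eta>0$,
\begin{eqnarray*}
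u_n=E\,\overline G(r^{-n}\max(\Xi_n,\eta))+E[q_n(Y_0);\ Y_0\leq\eta r^{-n}].
\end{eqnarray*}
Divide by $\overline G(r^{-n})$.
The ratio $\overline G(r^{-n}t)/\overline G(r^{-n})$ tends to $t^{-\alpha}$ uniformly on $[\eta,\infty)$, so the first term tends to $E\max(\Xi,\eta)^{-\alpha}$.
By Karamata's theorem, $E[V(Y_0)^\beta;\ Y_0\leq t]\sim\alpha(\beta-\alpha)^{-1}t^\beta\overline G(t)$.
(For both facts see Chapter 1 of Bingham, Goldie and Teugels (1987).)
So, by (\ref{up}), the second term has upper limit at most $C\eta^{\beta-\alpha}$.
Taking $\eta=1$ shows that $u_n/\overline G(r^{-n})$ is bounded.
Letting $\eta\downarrow0$ then shows that it converges to $E\,\Xi^{-\alpha}$, which must be finite.
$\Box$

\begin{note}
Let $s\neq-1$.
For normal innovations, Theorem 3.2 confirms (\ref{wn}) at every level.
For Student innovations with $\alpha$ degrees of freedom, $u_n$ is of order $\lambda(x)^n$, $nr^{\alpha n}$ or $r^{\alpha n}$ according as $x>x_c$, $x=x_c$ or $x<x_c$.
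The factor $n$ appears although the leading eigenvalue is simple.
\end{note}

\section{The possible rates of decay}

For any stationary process, inclusion and exclusion give
\begin{eqnarray}
u_m-2u_{m+1}+u_{m+2}=P(X_0>x,\ M_m\leq x,\ X_{m+1}>x).
\label{convex}
\end{eqnarray}
So, $\{u_n\}$ is convex.
Under (A), (\ref{main}) also shows that $u_n\rightarrow0$ and $\inf u_{n+1}/u_n>0$.
Up to constant factors, there is no other restriction.

\begin{theorem}
Let $s\neq-1$.
Let $\{a_n,\ n\geq0\}$ be positive and convex, with $a_n\rightarrow0$ and $\mu=\inf a_{n+1}/a_n>0$.
There is a scale mixture $F$ of centered normal laws such that $u_n\asymp a_n$ at each level with $\lambda(x)<\mu$, and so at each sufficiently negative level.
It has $E|e|^p<\infty$ whenever $\sum a_nr^{-pn}<\infty$.
\end{theorem}

\pf
The differences $\tau_k=a_k-a_{k+1}$ are positive and non-increasing, with limit $0$.
Scale $\{a_n\}$ so that $\tau_0=1$.
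Let $D$ be integer valued with $P(D\geq k)=\tau_k$ for $k\geq0$.
Let $\zeta$ be an independent standard normal variable, and set $e=r^{-D}\zeta$.
Since $ED=a_1<\infty$, the logarithmic moment is finite.
Condition (A) holds, and $\tau_k\leq a_k$ gives the statement about moments.

For $a,t\geq0$, $\log(1+at)$ lies between $\min(1,a)\log(1+t)$ and $\max(1,a)\log(1+t)$.
Taking $a=(\zeta^+)^\beta$ and using (\ref{main}) and (\ref{elem}),
\begin{eqnarray*}
u_n\asymp E\log(1+\lambda^{n-D})\asymp\sum_{k\geq0}\tau_k\min(1,\lambda^{n-k})=a_n+\sum_{k<n}\tau_k\lambda^{n-k}.
\end{eqnarray*}
For $k<n$, $\tau_k\leq a_k\leq a_n\mu^{k-n}$.
So, the last sum is $O(a_n)$ when $\lambda<\mu$.
By Theorem 2.2, $\lambda(x)<\mu$ for all sufficiently negative $x$.
$\Box$

\begin{corollary}
Let $s\neq-1$ and $0<\mu_1<\mu_2<1$.
There is a scale mixture of centered normal laws for which, at each sufficiently negative level, the set of limit points of $u_n^{1/n}$ is $[\mu_1,\mu_2]$.
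It has $E|e|^p<\infty$ whenever $r^p>\mu_2$.
\end{corollary}

\pf
Set $\tau_0=1$ and $\tau_1=\mu_1$.
For $j!\leq k<(j+1)!$, let $\tau_{k+1}/\tau_k$ be $\mu_1$ if $j$ is odd and $\mu_2$ if $j$ is even.
The sequence $\tau_n^{1/n}$ has lower limit $\mu_1$, upper limit $\mu_2$ and increments tending to $0$.
Apply Theorem 4.1 to $a_n=\sum_{k\geq n}\tau_k\asymp\tau_n$.
$\Box$

\begin{note}
So, for $s\neq-1$, the exponent can fail to exist for a positive, smooth, symmetric and unimodal pdf with any given finite number of moments.
This cannot be strengthened to all moments, since (A) and Theorem 3.2 then give (\ref{wn}) at every level.
\end{note}

\section{An exact construction}

Theorem 4.1 leaves room for an exact formula that carries more structure than the order of magnitude reveals.
We now prescribe the values of $u_n$ themselves.
In this section $s=-1$ is allowed, and the pdf constructed is not everywhere positive.

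\begin{theorem}
Let $a_n\rightarrow0$, and set $\delta_n=a_n-2a_{n+1}+a_{n+2}$.
Suppose that, for some $\mu>0$ and all large $n$,
\begin{eqnarray}
0<\mu\delta_n\leq\delta_{n+1}\leq\delta_n.
\label{ratio}
\end{eqnarray}
Let $x<0$, or let $x$ be arbitrary if $s\neq-1$.
Then there is an infinitely differentiable pdf with finite logarithmic moment for which
\begin{eqnarray*}
P(M_n\leq x)=a_n\quad\mbox{for all large }n.
\end{eqnarray*}
It has $E|e|^p<\infty$ whenever $\sum\delta_nr^{-pn}$ converges.
\end{theorem}

\pf
Multiplying the innovations by a positive constant multiplies $X_i$ by that constant.
Adding $t$ to them adds $t(1+s)/(1-r)$ to $X_i$.
So, it is enough to treat one negative level.
Set $R=1/r$ and $x=-b\sqrt R$.
Fix $\eta\in(0,1]$ with $\eta\leq b(R-\sqrt R)$ and $1+2\eta<\sqrt R$.

Since $a_n\rightarrow0$, we have $a_n=\sum_{k\geq n}(k-n+1)\delta_k$ for large $n$.
So, $\sigma=2\sum_{k\geq N}k\delta_k$ tends to $0$ as $N\rightarrow\infty$.
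Take $N$ so large that $\sigma<1$ and (\ref{ratio}) holds for $n\geq N$.
Set
\begin{eqnarray*}
{\cal P}=\{\pi=(\pi_k)_{k\geq N}:\ \delta_k/2\leq\pi_k\leq2\delta_k\}.
\end{eqnarray*}
For $\pi\in{\cal P}$ let $e_i=\xi_i+U_i$, with independent summands.
Here $\xi_i$ has a fixed smooth pdf supported in $[0,(1-r)\eta/2]$, while $U_i=R^k$ with probability $\pi_k$ for $k\geq N$, and $U_i=0$ otherwise.
This law has the stated smoothness and moments.

Write $g_m(\pi)$ for the probability in (\ref{convex}).
We shall show that
\begin{eqnarray}
\sup_{\pi\in{\cal P}}\ \sup_{m\geq N}\ |g_m(\pi)/\pi_m-1|\rightarrow0\quad\mbox{as }N\rightarrow\infty,
\label{near}
\end{eqnarray}
and then solve the equations $g_m(\pi)=\delta_m$.
In the rest of the proof, constants depend on neither $N$ nor $\pi$.

{\it Step 1: basic estimates.}
All $e_i$ and $Y_i$ are non-negative, and $X_i\leq x$ if and only if $e_i\leq b(Y_{i-1}-\sqrt R)$.
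So, for integers $j\geq1$,
\begin{eqnarray}
&&Y_{i-1}<\sqrt R\ \mbox{ implies }\ X_i>x,
\label{die}\\
&&Y_{i-1}\geq R^j\ \mbox{ and }\ e_i\leq\eta R^{j-1}\ \mbox{ imply }\ X_i\leq x.
\label{live}
\end{eqnarray}
We have $\sum_jr^j\xi_{-j}\leq\eta/2$ and
\begin{eqnarray}
E\min\Big(1,\sum_{j\geq0}r^jU_{-j}\Big)\leq\sum_{k\geq N}\pi_k\Big(k+\frac1{1-r}\Big)\leq C\sigma.
\label{small}
\end{eqnarray}
Also, the number of $j\geq0$ with $e_0>\eta R^j$ is zero when $U_0=0$, and at most $k+C$ when $U_0=R^k$.
Hence
\begin{eqnarray}
P(Y_0>\eta)\leq C\sigma,\quad\sum_{j\geq0}P(e>\eta R^j)\leq C\sigma.
\label{rare}
\end{eqnarray}

{\it Step 2: long runs.}
Define $p>0$ by $r^p=\mu/2$.
We claim that, for large $N$,
\begin{eqnarray}
q_m(y)\leq C\{r^mV(y)\}^p,\quad y\geq0,\ m\geq0.
\label{late}
\end{eqnarray}
Fix one admissible value $N_0$ of $N$.
For $N\geq N_0$, all our innovation laws are stochastically smaller than the one with weights $2\delta_k$, $k\geq N_0$.
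So, Theorem 2.3 gives one $L$ and one $W$ for all of them.
Choose $p'$ with $\{(1+r)/2\}^{p'}\leq r^p/2$.
Set $W_1=(V/L)^{p'}$ on $[0,L]$ and $W_1=W$ on $(L,\infty)$, so that $L^{-p'}\leq W_1\leq W$.

For $y>L$, $\K W_1(y)\leq\K W(y)\leq r^pW_1(y)$.
For $y<\sqrt R$, $\K W_1(y)=0$ by (\ref{die}).
For $\sqrt R\leq y\leq L$, we have $V(ry+\xi_1)\leq(1+r)y/2$ and $P(U_1\neq0)\leq\sigma$, so
\begin{eqnarray*}
\K W_1(y)\leq r^pW_1(y)/2+\sigma W(\theta L).
\end{eqnarray*}
Hence $\K W_1\leq r^pW_1$ on $[0,\infty)$ once $N$ is large.
Then $q_m\leq L^{p'}r^{pm}W_1$, which gives (\ref{late}).

{\it Step 3: proof of (\ref{near}).}
Suppose that $U_0=0$ and $X_0>x$.
Then $Y_{-1}<R$ by (\ref{live}), so $Y_0<1+\eta$, and $X_1>x$ by (\ref{die}).
Therefore, for $m\geq1$,
\begin{eqnarray*}
g_m(\pi)=\sum_{k\geq N}\pi_k\Gamma_{km},\quad
\Gamma_{km}=P(X_0>x,\ M_m\leq x,\ X_{m+1}>x\mid U_0=R^k).
\end{eqnarray*}
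Condition on $U_0=R^k$.
By (\ref{rare}), with probability at least $1-C\sigma$, both $Y_{-1}\leq\eta$ and $\sum_{i=1}^kr^{k-i}e_i\leq\eta$.
On this event $X_0>x$ and $R^k\leq Y_0\leq R^k+\eta$.
Also $Y_{i-1}\geq R^{k-i+1}$ and $e_i\leq\eta R^{k-i}$ for $1\leq i\leq k$, so $M_k\leq x$ by (\ref{live}).
Finally, $Y_k\leq1+2\eta$, so $X_{k+1}>x$.
Since $\sum_m\Gamma_{km}\leq1$, we get
\begin{eqnarray*}
1-C\sigma\leq\Gamma_{kk}\leq1,\quad\Gamma_{km}\leq C\sigma\ \mbox{ for }m\neq k.
\end{eqnarray*}

If $k>m$, then $Y_m\geq R^{k-m}$, so $X_{m+1}>x$ requires $e_{m+1}>\eta R^{k-m-1}$.
By (\ref{rare}), $\sum_{k>m}\Gamma_{km}\leq C\sigma$.
If $k<m$, note that $X_0>x$ implies $Y_{-1}<e_0/b+\sqrt R$, and so $Y_0\leq CR^k$.
By (\ref{late}), $\Gamma_{km}\leq C(\mu/2)^{m-k}$.

By (\ref{ratio}), $\pi_k/\pi_m\leq4$ for $k>m\geq N$, and $\pi_k/\pi_m\leq4\mu^{k-m}$ for $N\leq k<m$.
So,
\begin{eqnarray*}
|g_m(\pi)/\pi_m-1|\leq C\sigma+C\sum_{j\geq1}\min(\sigma\mu^{-j},2^{-j}).
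\end{eqnarray*}
The right side tends to $0$ with $\sigma$, proving (\ref{near}).

{\it Step 4: a fixed point.}
Fix $N$ so large that (\ref{late}) holds and $1/2\leq g_m(\pi)/\pi_m\leq2$ for all $m\geq N$ and $\pi\in{\cal P}$.
Then
\begin{eqnarray*}
\Phi(\pi)_m=\delta_m\pi_m/g_m(\pi)
\end{eqnarray*}
defines a map of ${\cal P}$ into itself.
The set ${\cal P}$ is convex and compact in the norm $\|\pi\|=\sum k|\pi_k|$, and on ${\cal P}$ convergence in this norm is coordinatewise convergence.

For $\pi,\pi'\in{\cal P}$, use the same $\xi_i$ and couple each $U_i$ with $U_i'$ maximally.
The calculation in (\ref{small}) gives $E\min(1,|Y_i-Y_i'|)\leq C\|\pi-\pi'\|$.
So, the law of $(X_0,\ldots,X_{m+1})$ is weakly continuous in $\pi$.
Each $X_i$ has a pdf, so $g_m$ is continuous, and hence so is $\Phi$.
By Schauder's theorem, a continuous map of a compact convex subset of a Banach space into itself has a fixed point.

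At a fixed point of $\Phi$, $g_m(\pi)=\delta_m$ for all $m\geq N$.
By (\ref{convex}), $u_n-a_n$ is then an affine function of $n$ for $n\geq N$.
It tends to $0$, since $u_n=Eq_n(Y_0)\rightarrow0$ by (\ref{late}) and bounded convergence.
So, $u_n=a_n$ for $n\geq N$.
$\Box$\\

For example, $P(M_n\leq x)$ can equal $1/n$, $1/\log n$ or $\exp(-\sqrt n)$ for all large $n$.
The next result shows that when $u_n$ is asymptotically geometric, smoothness of the pdf places no constraint on the relative error.

\begin{corollary}
Let $B>0$ and $0<\tau<1$, let $\{\epsilon_n\}$ be any real sequence tending to $0$, and let $x$ be as in Theorem 5.1.
There is an infinitely differentiable pdf for which $u_n=B\tau^n(1+\epsilon_n)$ for all large $n$.
It has $E|e|^p<\infty$ whenever $r^p>\tau$.
\end{corollary}

\pf
Here $\delta_n\sim B(1-\tau)^2\tau^n$, so (\ref{ratio}) holds.
$\Box$

\begin{corollary}
Let $0<r<1$, and let $s$ be any real number.
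Then $\lim u_n^{1/n}$ exists for every $x$ and every pdf with finite logarithmic moment if and only if $r+s\geq0$.
\end{corollary}

\pf
If $r+s<0$, take $\{\tau_k\}$ from the proof of Corollary 4.1.
Apply Theorem 5.1 to $a_n=\sum_{k\geq n}(k-n+1)\tau_k\asymp\tau_n$, for which $\delta_n=\tau_n$.

If $r+s\geq0$, we use the argument of Hinrichs et al.\ (2020) for AR(1) processes.
Each $X_i=e_i+(r+s)Y_{i-1}$ is non-decreasing in every innovation.
Decreasing events of independent variables are positively correlated, so $u_{m+n}\geq u_mu_n$.
Either $u_1=0$, or Fekete's lemma applies to $\log u_n$.
In both cases the limit exists.
$\Box$

\section*{References}

\begin{description}
\item Aurzada, F., Mukherjee, S. and Zeitouni, O. (2021).
Persistence exponents in Markov chains.
{\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 57}. arXiv:1703.06447.

\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987).
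{\it Regular Variation}. Cambridge University Press.

\item Denisov, D., Hinrichs, G., Kolb, M. and Wachtel, V. (2022).
Persistence of autoregressive sequences with logarithmic tails. arXiv:2203.14772.

\item Feldheim, N., Feldheim, O. and Mukherjee, S. (2021).
Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820.

\item Grey, D. R. (1994).
Regular variation in the tail behaviour of solutions of random difference equations.
{\it Annals of Applied Probability}, {\bf 4}, 169--183.

\item Hinrichs, G., Kolb, M. and Wachtel, V. (2020).
Persistence of one-dimensional AR(1)-sequences.
{\it Journal of Theoretical Probability}, {\bf 33}. arXiv:1801.04485.

\item Mendon\c{c}a, J. R. G. and Smii, B. (2026).
Near-unit-root persistence of symmetric and asymmetric stable autoregressive sequences. arXiv:2608.17927.

\item Rosenthal, H. P. (1970).
On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables.
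{\it Israel Journal of Mathematics}, {\bf 8}, 273--303.

\item Schaefer, H. H. (1974).
{\it Banach Lattices and Positive Operators}. Springer.

\item Withers, C. S. and Nadarajah, S. (2013).
The distribution of the maximum of an ARMA(1, 1) process. arXiv:1312.7150.
\end{description}

\end{document}
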